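# Does repeating tasks prevent catastrophic forgetting beyond linear regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is fitted to $T$ jointly realizable tasks in a cyclic or random ordering, its forgetting vanishes with the number of iterations $k$, uniformly over the data and the dimension. We determine what remains of this guarantee when the same predictors are parameterized by a diagonal network trained with gradient flow. At depth two, every deterministic ordering that keeps switching tasks is catastrophic, already for $T=2$. Under random orderings, the worst-case expected forgetting is $\Theta(\min\{1,\sqrt{T/k}\})$ instead of $O(1/k)$. Both lower bounds extend to fully connected two-layer ReLU networks with an axis-aligned initialization. At depth three or more, the worst-case forgetting is infinite from the first task switch onward. Our main tool is a theorem that constructs tasks from a prescribed training trajectory. The same idea shows that alternating information projections onto two closed linear families can diverge, so Csiszár's convergence theorem does not extend to general spaces.

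## 1 Introduction

A model trained on one task after another tends to lose what it learned earlier. Evron et al. (2022) asked how severe this loss can be in overparameterized linear regression. They showed that it can be nearly total when tasks never recur, but that it vanishes in the worst case under cyclic or random repetition. Later work established the dimension-free rates $O(T^3/k)$ for cyclic orderings (Swartworth et al., 2023) and $O(1/k)$ for random ones (Dereziński and Dong, 2026b).

Linear models are studied largely as a proxy for neural networks, and Evron et al. (2022) left deep models as an open direction. Does repetition still protect a model whose features change during training? If it does, at what rate?

We answer these questions for diagonal linear networks, a standard model of feature learning (Woodworth et al., 2020). This is a favorable test for the linear theory. The predictors are still linear, gradient flow solves every task, and each task decreases a convex potential that measures the distance to a joint solution. Only the depth changes.

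| Depth | Cyclic ordering | Random ordering |
|---|---|---|
| $1$ (earlier work) | $O(T^3/k)$ | $O(1/k)$ |
| $2$ | $\Theta(1)$ | $\Theta(\min\{1,\sqrt{T/k}\})$ |
| $\ge 3$ | $\infty$ | $\infty$ |

*Worst-case forgetting for $T,k\ge2$, with inputs and teacher bounded by one.*

**Our contributions.**

- We show that a depth-two network can be made to follow a prescribed trajectory, provided each step dissipates potential and the first step is large enough (Theorem 4). The trajectory may depend on the ordering.
- We construct tasks on which a depth-two network forgets every task but the current one after a prescribed number of switches, whatever the ordering (Theorem 5).
- We find the worst-case rate under random orderings, up to absolute constants, for all $T$ and $k$ (Theorem 7).
- We transfer these lower bounds to ReLU networks and prove that forgetting is unbounded at larger depth (Section 6).
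- We construct divergent alternating information projections (Theorem 10).

## 2 Problem setting

**Notation.** Scalar functions act on vectors coordinatewise. We write $\operatorname{avg}(a)$ for the mean of the coordinates of $a$. Inner products and norms are normalized: $\langle a,b\rangle=\operatorname{avg}(ab)$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_1=\operatorname{avg}|a|$.

**Model.** A diagonal network of depth $D$ and width $d$ has weights $u,v\in\mathbb R^d$ and computes
$$x\mapsto\langle w,x\rangle,\qquad w=(u^D-v^D)/D .$$
It starts from $u=v=\mathbf 1$, so $w_0=0$.

### 2.1 Task collections

A task is a finite list of labeled inputs. For $\beta\in(0,1]$, let $\mathcal S_T(\beta)$ contain all collections of $T$ tasks, of any width, whose inputs lie in $[-1,1]^d$ and whose labels are $\langle w^\star,x\rangle$ for a common teacher $w^\star\in[-\beta,\beta]^d$. The loss of task $m$, with inputs $X_m$, is
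$$\mathcal L_m(w)=\frac1{|X_m|}\sum_{x\in X_m}\langle x,w-w^\star\rangle^2 .$$
We write $V_m=\operatorname{span}X_m$. After dividing $w$ by $\sqrt d$ and the inputs by $\sqrt{d|X_m|}$, these collections satisfy the assumptions of Evron et al. (2022). For $D=1$ the learner is also theirs.

### 2.2 Fitting procedure and forgetting

An ordering is a map $\tau:\mathbb N^+\to[T]$. At iteration $t$, we run gradient flow on $\mathcal L_{\tau(t)}$ with respect to $(u,v)$, from the current weights until convergence. This gives $w_t$. Following Evron et al. (2022), the *forgetting* on a collection $S$ is
$$F_{\tau,S}(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau(t)}(w_k).$$
An ordering is *catastrophic* if $\sup_{S\in\mathcal S_T(\beta)}F_{\tau,S}(k)$ does not tend to zero.

Fitting the same task twice in a row changes nothing, so we also count *runs*:
$$R_k=1+\#\{t<k:\tau(t+1)\ne\tau(t)\}.$$

## 3 Forgetting dynamics

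### 3.1 Learning as block minimization

As is well known (Woodworth et al., 2020), the weights are functions of a dual variable $z\in I^d$, with $z_0=0$ and $w=\psi(z)$. For $D=1$ and $D=2$ we have $I=\mathbb R$, with $\psi(z)=z$ and $\psi(z)=\sinh z$ respectively. For $D\ge3$,
$$I=(-1,1),\qquad \psi(z)=\frac{(1-z)^{-p}-(1+z)^{-p}}{D},\qquad p=\frac D{D-2}.$$
Let $\Psi$ be the antiderivative of $\psi$ with $\Psi(0)=1$. Define the *potential*
$$\Lambda(z)=\operatorname{avg}\big(\Psi(z)-w^\star z\big).$$

**Lemma 1 (Update rule).** Gradient flow on task $m$, started at $z$, converges to the minimizer $P_m(z)$ of $\Lambda$ on $(z+V_m)\cap I^d$. This is the unique $z^+\in I^d$ with
$$z^+-z\in V_m,\qquad \psi(z^+)-w^\star\perp V_m. \tag{1}$$

**Lemma 2 (Loss and potential).** Let $D=2$. Every iterate $z$ satisfies $1-\beta^2/2\le\Lambda(z)\le1$ and $\operatorname{avg}\cosh z\le1+2\beta^2$. With $z^+=P_m(z)$, $w=\sinh z$ and $w^+=\sinh z^+$,
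$$\mathcal L_m(w)\le\|w-w^+\|_1^2\le12\big(\Lambda(z)-\Lambda(z^+)\big)\le6\beta^2 .$$

Both lemmas follow from standard arguments, given in Appendix A.

### 3.2 Which trajectories are possible?

Let $D=2$. By (1), every increment made by a task is orthogonal to every residual left by that task, at all times. We now show that a few additional coordinates can absorb nearly all of these constraints.

**Definition 3 (Plans).** A *plan* in $\mathbb R^n$ consists of a teacher $w^\star\in[-\beta,\beta]^n$ and a finite directed graph. Its vertices are a root $o$ and $Q$ *states*. Each vertex $\sigma$ carries a vector $z_\sigma\in\mathbb R^n$, with $z_o=0$. Each state has a label in $[T]$, and each edge has the label of the state it enters. We require the following.

- No edge enters $o$, and no edge joins two states with the same label.
- The edges leaving a vertex have distinct labels.
- A state entered from $o$, called a *first* state, has no other incoming edge.

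For an edge $e=(\sigma\to\sigma')$ and a state $\rho$ with the same label, put
$$\Delta_e=z_{\sigma'}-z_\sigma,\qquad r_\rho=\sinh z_\rho-w^\star,\qquad G(e,\rho)=\langle\Delta_e,r_\rho\rangle .$$
For $\kappa\ge1$, the plan is *$\kappa$-dissipative* with slacks $\gamma_\rho>0$ if all such pairs satisfy:

- (a) $G(e,\rho)\le-\gamma_\rho$ when $e$ enters $\rho$;
- (b) $|G(e,\rho)|\le\kappa\gamma_\rho$;
- (c) $|G(e,\rho)|\le\gamma_\rho/8$ when $\rho$ is a first state and $e$ does not enter it.

Condition (a) says that the potential is still decreasing at the end of each edge. Condition (b) always holds for some $\kappa$ and only affects the width. Condition (c) concerns only the residual after the first step.

**Theorem 4 (Realizing a plan).** Consider a $\kappa$-dissipative plan. Let $d\ge2Q$ be a multiple of $2n$ with
$$d\ \ge\ \frac1{\gamma_{\min}}\Big(64\,\kappa Q\,\frac{\gamma_{\max}}{\gamma_{\min}}\Big)^{10\kappa}.$$
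There are a collection in $\mathcal S_T(\beta)$ of width $d$ and vectors $\tilde z_\sigma\in\mathbb R^d$, with $\tilde z_o=0$, such that:

1. the first $d/2$ coordinates of $\tilde z_\sigma$ consist of copies of $z_\sigma$;
2. $P_m(\tilde z_\sigma)=\tilde z_{\sigma'}$ for every edge $\sigma\to\sigma'$ with label $m$.

Moreover, suppose $x\in[-1,1]^n$ is orthogonal to $r_\rho$ for all $\rho$ with label $m$. Then the *witness* $(x,\dots,x,0)$, supported on the first $d/2$ coordinates, can be added to task $m$ any number of times without changing these properties. Its prediction error at any state $\rho$ is $\frac12\langle x,r_\rho\rangle$.

**Proof sketch.** We add one coordinate for each state $\rho$. Its dual value is large at $\rho$ and somewhat smaller in magnitude at all other states. Since $\sinh$ grows exponentially, this coordinate is visible essentially only in the residual at $\rho$. Its increments can therefore cancel the numbers $G(\cdot,\rho)$ while barely affecting the other constraints. A fixed-point argument makes the cancellation exact. The full proof is in Appendix B.

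## 4 Cyclic and arbitrary task orderings

Throughout Sections 4 and 5, $D=2$.

### 4.1 Warm up: two alternating tasks

Let $k$ be even. Take the teacher $(1,0)$ and the path $o\to1\to\dots\to k$ with alternating labels. For $1\le t<k$, set $z_t=(a_t,0)$ with $a_t=0.4+0.01(t-1)/k$. Finally, set $z_k=(a_{k-1}+0.05,\ 0.15)$.

Condition (a) is clear before the last edge. On the last edge it follows from
$$0.15\sinh0.15<0.05\,(1-\sinh0.46).$$
Taking $\gamma_1=-G(o\to1,1)$ gives (c), because later increments of the first coordinate are at most $0.4/8$. The vector $(0,1)$ is a witness for task 1, and we repeat it until it forms at least three quarters of that task. Theorem 4 gives
$$F_{\tau,S}(k)\ge\frac12\cdot\frac34\cdot\Big(\frac{\sinh0.15}{4}\Big)^2>\frac1{2000}.$$
The witness is fitted exactly for $k-1$ iterations and is then forgotten.

### 4.2 Main result: one collection against all orderings

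**Theorem 5 (Forgetting at a prescribed time).** There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $\beta\in(0,1]$ and $2\le N_0\le N$, and put $W=N-N_0+1$. There is a collection in $\mathcal S_T(\beta)$, of width at most $\beta^{-2}(NT)^{C\ln N}$, such that under every ordering,
$$N_0\le R_k\le N\quad\Longrightarrow\quad\mathcal L_m(w_k)\ge\frac{c\beta^2}W\quad\text{for all }m\ne\tau(k).$$

**Proof sketch.** The states record the number of runs and the current task. One block of coordinates saves potential until run $N_0$. During the next $W$ runs, this potential pays for disturbing the witnesses. To keep $\kappa=O(\ln N)$, the saved residual keeps turning into fresh directions at an increasing speed. Late, fast increments are then orthogonal to early residuals. The full proof is in Appendix C.

**Corollary 6 (Catastrophic orderings).**

1. For each $k\ge2$, there is a single collection $S$ with $c\beta^2/3\le F_{\tau,S}(k)\le6\beta^2$ for every ordering that never presents the same task twice in a row.
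2. A deterministic ordering is catastrophic if and only if it is not eventually constant.

*Proof.* For the first part, take $N_0=N=k$. The task $\tau(k)$ occupies at most $\lceil k/2\rceil\le2k/3$ iterations. The upper bound is Lemma 2.

For the second part, suppose $\tau(k)\ne\tau(k+1)$ and $R_k\ge2$. At one of the times $k$ and $k+1$, the current task occupies at most $3/4$ of the history. Theorem 5 with $W=1$ then gives forgetting at least $c\beta^2/4$. Conversely, if $\tau$ is constant after time $k_0$, then $F_{\tau,S}(k)\le6\beta^2k_0/k$. ∎

The first part covers cyclic orderings, sampling without replacement and shuffling once. It also covers data-dependent rules that always switch tasks. By the width bound, no guarantee of the form $\operatorname{poly}(T,\log d)/k^a$ with $a>0$ holds for cyclic orderings.

**Remark (Small weight movement does not help).** Lemma 2 gives
$$\|u-\mathbf1\|^2+\|v-\mathbf1\|^2\le2\operatorname{avg}(\cosh z-1)\le4\beta^2 .$$
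For small $\beta$, the weights therefore stay close to initialization in mean square, as in lazy training (Chizat et al., 2019). Yet the worst-case value of $F/\beta^2$ remains bounded below. A small fraction of the coordinates is responsible.

## 5 Random task orderings

Now let $\tau(1),\tau(2),\dots$ be independent and uniform on $[T]$.

**Theorem 7 (Worst-case expected forgetting).** For all $T,k\ge2$, with $c$ from Theorem 5,
$$\frac c{40}\,\beta^2\min\Big\{1,\sqrt{\tfrac Tk}\Big\}\ \le\ \sup_{S\in\mathcal S_T(\beta)}\mathbb E_\tau F_{\tau,S}(k)\ \le\ 11\,\beta^2\min\Big\{1,\sqrt{\tfrac Tk}\Big\}.$$

**Proof sketch.** The network can count runs but cannot detect immediate repetitions. These repetitions make $R_k$ fluctuate by about $\sqrt{k/T}$. An adversary has $O(\beta^2)$ potential and must spread it over that many runs. Theorem 5 shows that it can do so. The full proof is in Appendix D.

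The decay is thus due to accidental immediate repetitions. If the sampler excludes them, Corollary 6 applies and the worst-case forgetting does not decay.

**Remark (Average iterate).** Averaging restores the $1/k$ rate at depth two. Let $\bar{\mathcal L}=\frac1T\sum_m\mathcal L_m$ and $\bar w_k=\frac1k\sum_{t\le k}w_t$. Convexity and Lemma 2 give
$$\mathbb E\bar{\mathcal L}(\bar w_k)\le\frac{12}k\sum_{t\le k}\mathbb E[\Lambda(z_t)-\Lambda(z_{t+1})]\le\frac{6\beta^2}k .$$

## 6 Other architectures

### 6.1 Fully connected ReLU networks

Consider the network
$$x\mapsto\frac1{2d}\sum_{i=1}^{4d}a_i\max\{0,b_i^\top x\},\qquad x\in\mathbb R^d .$$
Initialize one neuron at each of the $4d$ pairs $(a,b)=(\pm1,\pm e_j)$, and train all weights by gradient flow.

**Corollary 8 (ReLU networks).** The lower bounds in Theorem 5, Corollary 6 and Theorem 7 hold for this network, with $c$ replaced by $c/16$ and the dimension doubled. The inputs lie in $[-1,1]^d$. The labels are $\langle w^\star,|x|\rangle$ with $\|w^\star\|_\infty\le\beta$, a function that the network can represent. Gradient flow reaches zero loss on the current task at every iteration.

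### 6.2 Depth three and beyond

For $D\ge3$, the potential no longer controls the loss.

**Theorem 9 (Unbounded forgetting).** Fix $D\ge3$, $T\ge2$, $\beta\in(0,1]$ and $M>0$. For every $N\ge2$, there is a collection in $\mathcal S_T(\beta)$ of width $O(N^{D/(D-2)})$ such that under every ordering,
$$2\le R_k\le N\quad\Longrightarrow\quad\mathcal L_m(w_k)\ge M\quad\text{for all }m\ne\tau(k).$$
In particular, $\sup_SF_{\tau,S}(k)=\infty$ whenever $R_k\ge2$. Under random orderings, $\sup_S\mathbb EF_{\tau,S}(k)=\infty$ for all $k\ge2$.

The implied constant depends on $D,T,\beta$ and $M$. Both results of this section are proved in Appendix E.

## 7 Alternating information projections

Alternating orthogonal projections onto two closed subspaces converge in every Hilbert space (von Neumann, 1949). The entropic counterpart uses *linear families*
$$\mathcal E=\Big\{P:\ \int f\,dP=0\ \text{ for all }f\in\mathcal F\Big\}$$
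of probability measures. When each $f\in\mathcal F$ is bounded, $\mathcal E$ is closed in total variation. The *I-projection* of a probability measure $\mu$ is the minimizer of $\mathrm{KL}(P\|\mu)$ over $P\in\mathcal E$.

Csiszár (1975) proved that on a finite space, cyclic I-projections converge whenever the families share a measure of finite relative entropy with respect to the starting point. On general spaces, convergence is known under additional assumptions, for example for two marginal constraints with regularity conditions (Rüschendorf, 1995). To our knowledge, it was not known whether the finite-space theorem holds in general.

**Theorem 10 (Divergence).** There are a probability measure $\mu$ on a Polish space and two linear families, each defined by countably many bounded functions, such that:

1. the families share a measure $P$ with $\mathrm{KL}(P\|\mu)<\infty$;
2. the alternating I-projections started at $\mu$ have no subsequence that converges in total variation, or even weakly.

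The proof, in Appendix F, applies the idea of Theorem 4 to an infinite path.

## 8 Related work

**Forgetting in linear models.** Our questions and definitions come from Evron et al. (2022). For random orderings, the dimension-free rate improved from $k^{-1/4}$ (Evron et al., 2026) through $k^{-1/2}$ (Attia et al., 2025) and $k^{-3/4}$ to $1/k$ (Dereziński and Dong, 2026a,b). Related guarantees cover classification and projections onto convex sets (Evron et al., 2023; Schliserman and Koren, 2026). All of these concern Euclidean updates.

**Forgetting in deep models.** The closest works use explicit regularization. Schliserman et al. (2026) analyze homogeneous networks through nonconvex projections and prove local rates that depend on a regularity constant. Karpel et al. (2026) study regularized continual classification in diagonal networks. We study unregularized gradient flow and guarantees that are uniform over the data.

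**Bregman projections.** Lemma 1 identifies the learner with the projection method of Bregman (1967), through the known mirror-descent description of diagonal networks (Gunasekar et al., 2018; Woodworth et al., 2020). Lemma 2 is a Pinsker-type inequality. We claim no novelty for either.

**Origins of the techniques.** Building an instance from its trajectory is standard in performance estimation (Taylor et al., 2017; Dragomir et al., 2022). Auxiliary directions also steer Euclidean projections in the examples of Hundal (2004) and Kopecká and Paszkiewicz (2017). Our new ingredient is a coordinate that is visible at only one state. The binomial smoothing in Theorem 7 resembles that used for averaged nonexpansive maps (Cominetti et al., 2014). Corollary 8 uses a symmetry reduction in the spirit of Hajjar and Chizat (2023). Theorem 9 exploits the familiar stalling of coordinate descent at a shared constraint.

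## 9 Conclusion

Uniform protection by repetition depends on the linear parameterization. At depth two it fails for deterministic orderings and weakens to $\sqrt{T/k}$ for random ones. At depth three it fails for all orderings that switch tasks.

These are worst-case statements. Tasks are trained to convergence, the hard collection depends on the horizon, and the constants are not optimized. We leave open whether polynomial width suffices in Theorem 5, and whether Corollary 8 holds with Gaussian initialization. Theorem 10 uses general linear constraints and does not address the special case of prescribed marginals.

## References

- Attia, Schliserman, Sherman, Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
- Bregman (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*
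- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cominetti, Soto, Vaisman (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Dereziński, Dong (2026a). Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.
- Dereziński, Dong (2026b). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- Dragomir, Taylor, d'Aspremont, Bolte (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.*
- Evron, Moroshko, Ward, Srebro, Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- Evron, Moroshko, Buzaglo, Khriesh, Marjieh, Srebro, Soudry (2023). Continual learning in linear classification on separable data. *ICML*.
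- Evron, Levinstein, Schliserman, Sherman, Koren, Soudry, Srebro (2026). From continual learning to SGD and back: Better rates for continual linear models. *ALT*.
- Gunasekar, Lee, Soudry, Srebro (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Hajjar, Chizat (2023). On the symmetries in the dynamics of wide two-layer neural networks. *Electron. Res. Arch.*
- Hundal (2004). An alternating projection that does not converge in norm. *Nonlinear Anal.*
- Karpel, Evron, Meir, Soudry (2026). Continual classification beyond the kernel regime: Harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759.
- Kopecká, Paszkiewicz (2017). Strange products of projections. *Israel J. Math.*
- von Neumann (1949). On rings of operators. Reduction theory. *Ann. of Math.*
- Rüschendorf (1995). Convergence of the iterative proportional fitting procedure. *Ann. Statist.*
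- Schliserman, Buzaglo, Evron, Soudry (2026). Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559.
- Schliserman, Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- Swartworth, Needell, Ward, Kong, Jeong (2023). Nearly optimal bounds for cyclic forgetting. *NeurIPS*.
- Taylor, Hendrickx, Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
- Woodworth, Gunasekar, Lee, Moroshko, Savarese, Golan, Soudry, Srebro (2020). Kernel and rich regimes in overparametrized models. *COLT*.

## Appendix A. Preliminary lemmas (Section 3.1)

**Proof of Lemma 1.** Let $g\in V_m$ be the Euclidean gradient of $\mathcal L_m$ at $w$. The flow is $\dot u=-u^{D-1}g$ and $\dot v=v^{D-1}g$. Substitute
$$u,v=1\pm z/2\quad(D=1),\qquad u,v=e^{\pm z/2}\quad(D=2),\qquad u,v=(1\mp z)^{-1/(D-2)}\quad(D\ge3).$$
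In each case $w=\psi(z)$, and the flow becomes $\dot z=-c_Dg$ for a constant $c_D>0$. Hence $z$ stays in its initial coset of $V_m$, and
$$\frac{\mathrm d}{\mathrm dt}\Lambda(z)=\langle w-w^\star,\dot z\rangle=-\frac{2c_D}d\,\mathcal L_m(w).$$
The function $\Lambda$ is strictly convex and has compact sublevel sets in $I^d$. For $D\ge3$ this uses $p>1$. So the flow exists for all times, and its loss is integrable. The loss is also nonincreasing, so it tends to zero.

Every limit point therefore satisfies (1). These are the optimality conditions for minimizing $\Lambda$ on the coset. They have only one solution, so the flow converges to it. ∎

**Proof of Lemma 2.** Lemma 1 gives $\Lambda(z)\le\Lambda(0)=1$. The inequality $\cosh z\ge1+z^2/2$ gives $\Lambda\ge1-\beta^2/2$. Put $A=\operatorname{avg}(\cosh z-1)$. Then $A\le\beta\|z\|\le\beta\sqrt{2A}$, so $A\le2\beta^2$. The same bounds hold for $z^+$.

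For each input $x$ of task $m$,
$$|\langle x,w-w^\star\rangle|=|\langle x,w-w^+\rangle|\le\|w-w^+\|_1 .$$
Let $a=(e^{z^+},e^{-z^+})$ and $b=(e^z,e^{-z})$, both in $\mathbb R^{2d}$. By (1) and $\ln s\le s-1$,
$$\Lambda(z)-\Lambda(z^+)=\operatorname{avg}\big(b-a-2a\ln\sqrt{b/a}\big)\ge\operatorname{avg}(\sqrt b-\sqrt a)^2 .$$
Both $a$ and $b$ have mean at most $3$. By Cauchy–Schwarz,
$$\|w-w^+\|_1^2\le(\operatorname{avg}|b-a|)^2\le2\operatorname{avg}(a+b)\cdot\operatorname{avg}(\sqrt b-\sqrt a)^2\le12\big(\Lambda(z)-\Lambda(z^+)\big).\qquad∎$$

## Appendix B. Realizing a plan (Section 3.2)

**Proof of Theorem 4.** All pairs $(e,\rho)$ below have matching labels. Let $\mathcal B$ be the box of arrays $(p_{e,\rho})$ with
$$|p_{e,\rho}+G(e,\rho)|\le\gamma_\rho/8 .$$
On this box, (a)–(c) give:

- $p_{e,\rho}\ge7\gamma_\rho/8$ when $e$ enters $\rho$;
- $|p_{e,\rho}|\le9\kappa\gamma_\rho/8$ always;
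- $|p_{e,\rho}|\le\gamma_\rho/4$ when $\rho$ is a first state and $e$ does not enter it.

**Step 1: a function peaked at each state.** Fix an array in $\mathcal B$ and a state $\rho$ with label $m$. Put $A_\rho=p_{(o\to\rho),\rho}$ if $\rho$ is a first state, and $A_\rho=4\kappa\gamma_\rho$ otherwise. In both cases $7\gamma_\rho/8\le A_\rho\le4\kappa\gamma_\rho$.

Define a function $\varphi_\rho$ on the vertices as follows.

- Set $\varphi_\rho(\rho)=A_\rho$.
- If $\sigma\ne\rho$ has label $m$, set $\varphi_\rho(\sigma)=p_{(o\to\sigma),\rho}$ when $\sigma$ is a first state, and $\varphi_\rho(\sigma)=0$ otherwise.
- If $\sigma$ has an outgoing edge $e=(\sigma\to\sigma')$ with label $m$, set $\varphi_\rho(\sigma)=\varphi_\rho(\sigma')-p_{e,\rho}$.
- Set all remaining values to zero.

The requirements on the graph make this unambiguous. By construction, $\varphi_\rho(o)=0$ and
$$\varphi_\rho(\sigma')-\varphi_\rho(\sigma)=p_{e,\rho}\quad\text{for every edge }e=(\sigma\to\sigma')\text{ with label }m. \tag{2}$$
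We claim that
$$|\varphi_\rho(\sigma)|\le\Big(1-\frac1{5\kappa}\Big)A_\rho\qquad\text{for all }\sigma\ne\rho. \tag{3}$$
Suppose $\sigma\ne o$ has an edge into $\rho$. Then $\rho$ is not a first state, and
$$0\le\varphi_\rho(\sigma)\le A_\rho-\frac{7\gamma_\rho}8=\Big(1-\frac7{32\kappa}\Big)A_\rho .$$
Every other value is zero or $\pm p_{e,\rho}$ for an edge $e$ that does not enter $\rho$. Its magnitude is at most $\max\{9/32,\,2/7\}A_\rho$. This proves (3).

**Step 2: the additional coordinates.** Let $L_\rho>0$ solve $L_\rho\sinh L_\rho=dA_\rho/2$, and put
$$a_\rho(\sigma)=L_\rho\,\varphi_\rho(\sigma)/A_\rho .$$
Let $\tilde z_\sigma$ consist of $d/(2n)$ copies of $z_\sigma$, then the $Q$ numbers $a_\rho(\sigma)$, then zeros. The new teacher consists of $d/(2n)$ copies of $w^\star$, then zeros. Define $\tilde\Delta_e$ and $\tilde r_\rho$ accordingly. For $e=(\sigma\to\sigma')$, equation (2) gives
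$$2\langle\tilde\Delta_e,\tilde r_\rho\rangle=G(e,\rho)+p_{e,\rho}+B(e,\rho), \tag{4}$$
where
$$B(e,\rho)=\frac2d\sum_{\pi\ne\rho}\big(a_\pi(\sigma')-a_\pi(\sigma)\big)\sinh a_\pi(\rho).$$

Set $L_0=5\kappa\ln(64\kappa Q\gamma_{\max}/\gamma_{\min})$. The assumption on $d$ implies
$$dA_\pi/2\ge\tfrac7{16}e^{2L_0}\ge L_0\sinh L_0,$$
so $L_\pi\ge L_0$ for all $\pi$. Each increment of $a_\pi$ has magnitude at most $2L_\pi$. Using (3) and the inequality $\sinh(L-s)\le e^{-s}\sinh L$ for $0\le s\le L$, we obtain
$$|B(e,\rho)|\le\sum_\pi2A_\pi e^{-L_\pi/(5\kappa)}\le8\kappa Q\gamma_{\max}e^{-L_0/(5\kappa)}=\gamma_{\min}/8 .$$

**Step 3: exact cancellation.** The map sending $(p_{e,\rho})$ to $-G-B$ is continuous and maps $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. At that point, all the inner products in (4) vanish.

Give task $m$ the inputs $\tilde\Delta_e/\|\tilde\Delta_e\|_\infty$ for the edges $e$ with label $m$, together with any witnesses. If there are none, use the zero input. Label all inputs by the teacher. For each edge $\sigma\to\sigma'$ with label $m$, we have $\tilde z_{\sigma'}-\tilde z_\sigma\in V_m$ and $\tilde r_{\sigma'}\perp V_m$. Lemma 1 gives $P_m(\tilde z_\sigma)=\tilde z_{\sigma'}$. The formula for the witness error holds because the copies occupy half of the coordinates. ∎

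## Appendix C. Arbitrary task orderings (Section 4)

**Proof of Theorem 5.** The states are the pairs $(t,m)\in[N]\times[T]$, with label $m$. The edges are $o\to(1,m)$ and $(t-1,m')\to(t,m)$ for $m'\ne m$. Once this plan is realized, the network is at state $(R_k,\tau(k))$ whenever $R_k\le N$. Set
$$\theta=\beta/3,\qquad K=10^{10},\qquad H=1+\ln N,\qquad h_t=N-t+KW .$$
The plan has a storage block and a witness block. We replicate coordinates so that the two blocks have equal size.

**The storage block.** Index its coordinates by $\{\pm1\}^J$, with $J=\lfloor H\rfloor+1$. Let $\xi_1,\dots,\xi_J$ be the coordinate functions, and let $\xi_0=-\mathbf1$. These vectors are orthonormal. Let $q(s)$ interpolate linearly between the values $q(j)=\xi_j$. Then
$$\|q(s)\|_\infty\le1,\qquad\|q(s)\|^2\ge\tfrac12,\qquad\|q(s)-q(s')\|_\infty\le2|s-s'| .$$
The teacher equals $\sinh\theta\le\beta$ on this block. Write $z=\theta(\mathbf1+y)$ and
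$$\Phi(y)=\theta^{-2}\operatorname{avg}\big(\cosh(\theta+\theta y)-\cosh\theta-\theta y\sinh\theta\big).$$
The residual is $\theta\nabla\Phi(y)$, where the gradient refers to the normalized inner product. We have $\Phi(y)\ge\|y\|^2/2$ everywhere. On the cube $\|y\|_\infty\le2$, the Hessian of $\Phi$ has eigenvalues in $[1,2]$, and $\|\nabla\Phi\|_\infty\le4$.

For $\ell\in[1/4,1]$, let $y(s,\ell)=a\,q(s)$, where $a>0$ is determined by $\Phi(a\,q(s))=\ell$. Then $a\le2$. Consider two such points, $aq$ and $a'q'$, with $a\ge a'$. Convexity and $\Phi(0)=0$ give
$$\frac{a-a'}8\le\frac{a-a'}{a'}\,\ell'\le\Phi(aq')-\ell'\le|\ell-\ell'|+8\|q-q'\|_\infty .$$
Consequently,
$$\|y(s,\ell)-y(s',\ell')\|_\infty\le8|\ell-\ell'|+132|s-s'| . \tag{5}$$

Start with $y_0=-\mathbf1$ and $y_1=-(1-10^6/h_1)\mathbf1$. Thus $y_1=y(s_1,\ell_1)$ with $s_1=0$ and $\ell_1\in[0.4,1]$. For $2\le t\le N$, put
$$s_t=s_{t-1}+\frac1{h_t},\qquad \ell_t=\ell_{t-1}-b_t,\qquad y_t=y(s_t,\ell_t),$$
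where
$$b_t=h_t^{-3/2}+\frac1{KHh_t}+\frac{\mathbb 1\{t\ge N_0\}}{KW}.$$
These points are well defined, since $s_N\le H$ and $\sum_tb_t\le2/\sqrt{K-1}+2/K<0.1$. At state $(t,m)$, the storage block is $\theta(\mathbf1+y_t)$.

For $t\ge N_0$ we have $h_t\le2KW$. Hence $b_t\le4/h_t$ for all $t\ge2$, and (5) gives
$$\|y_t-y_{t-1}\|_\infty\le200/h_t\qquad(t\ge2).$$

**Inner products on the storage block.** Put $g(t',t)=\langle y_{t'}-y_{t'-1},\nabla\Phi(y_t)\rangle$. For the first increment,
$$g(1,1)\le-5\cdot10^5/h_1,\qquad|g(1,t)|\le4\cdot10^6/h_t . \tag{6}$$
For $t\ge2$, Taylor's formula and $h_t\ge K$ give
$$g(t,t)\le-b_t+\Big(\frac{200}{h_t}\Big)^2\le-\frac1{KHh_t}-\frac{\mathbb 1\{t\ge N_0\}}{KW}. \tag{7}$$
We also claim that
$$|g(t',t)|\le16800/h_t\qquad(t'\ge2,\ t\ge1). \tag{8}$$
The bound $|g(t',t)|\le800/h_{t'}$ always holds, and it proves (8) when $t'\le t$. For $t'>t$ there are two cases.

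- Suppose $s_{t'-1}\ge s_t+2$. The increment is then a combination of the $\xi_j$ with $j\ge\lfloor s_t\rfloor+2$. The vector $\nabla\Phi(y_t)$ depends only on the earlier $\xi_j$, so $g(t',t)=0$ by independence.
- Otherwise, $\ln(h_t/h_{t'})\le s_{t'}-s_t<3$. Thus $h_{t'}\ge h_t/21$, and (8) follows.

**The witness block.** The teacher is zero here. Take $T$ nonconstant rows of a Sylvester–Hadamard matrix of order at most $2T$. Let $\chi_m$ indicate the positive entries of the $m$th row. Then $\langle\mathbf1-\chi_m,\chi_{m'}\rangle$ equals $0$ for $m=m'$ and $1/4$ otherwise.

At state $(t,m)$, set this block to $\eta\,\mathbb 1\{t\ge N_0\}\chi_m$, where $\eta=\theta/(2\sqrt{KW})$. For an edge $e$ entering level $t'$ and a state $\rho$ at level $t$,
$$\big|2G(e,\rho)-\theta^2g(t',t)\big|\le\mathbb 1\{t\ge N_0\}\,\eta\sinh\eta\le\mathbb 1\{t\ge N_0\}\frac{\theta^2}{2KW}\le\frac{\theta^2}{h_t}. \tag{9}$$

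**The plan is dissipative.** Choose
$$\gamma_{(1,m)}=\frac{5\cdot10^5\,\theta^2}{2h_1},\qquad\gamma_{(t,m)}=\frac{\theta^2}{2KHh_t}\quad(t\ge2).$$
Condition (a) follows from (6), (7) and (9). Condition (b) follows from (6), (8) and (9), with $\kappa=5\cdot10^6KH$. Condition (c) follows from (8), because $N_0\ge2$ and $16800\le5\cdot10^5/8$.

We have $Q=NT$, $n=O(NT)$ and $\kappa=O(\ln N)$. Also $\gamma_{\max}=O(\beta^2)$ and $\gamma_{\min}=\Omega(\beta^2/(N\ln N))$. Theorem 4 therefore applies with the claimed width.

**The loss.** For task $m$, use the witness that equals $\mathbf1-\chi_m$ on the witness block and zero on the storage block. Repeat it until it forms at least half of the task. At a state $(t,m')$ with $t\ge N_0$ and $m'\ne m$, its error is $(\sinh\eta)/16$. Hence
$$\mathcal L_m\ge\frac{\eta^2}{512}=\frac{c\beta^2}W,\qquad c=\frac1{18432\,K}.\qquad∎$$

## Appendix D. Random task orderings (Section 5)

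**Proof of Theorem 7.** The variable $R_k-1$ is binomial with parameters $k-1$ and $1-1/T$. Its variance $\sigma^2$ satisfies $k/(4T)\le\sigma^2\le k/T$.

**Upper bound.** On $[-\pi,\pi]$, the characteristic function of $R_k$ has modulus at most $\exp(-2\sigma^2\omega^2/\pi^2)$. Fourier inversion gives
$$\max_r\Pr[R_k=r]\le\frac{\sqrt{\pi/8}}\sigma\le\sqrt{\frac{\pi T}{2k}} .$$
The differences $\tau(t+1)-\tau(t)$ modulo $T$ are independent and uniform. So the sequence obtained by deleting immediate repetitions is independent of the positions of those repetitions.

Let $\delta_r\ge0$ be the expected decrease of $\Lambda$ in run $r+1$. Lemma 2 gives $\sum_r\delta_r\le\beta^2/2$, and
$$\mathbb E\bar{\mathcal L}(w_k)\le12\,\mathbb E[\Lambda(z_k)-\Lambda(z_{k+1})]\le12\sum_r\Pr[R_k=r]\,\delta_r\le6\beta^2\sqrt{\frac{\pi T}{2k}} .$$

Let $\nu_m$ be the frequency of task $m$ in the first $k$ iterations. Every loss is at most $6\beta^2$, so
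$$F_{\tau,S}(k)\le\bar{\mathcal L}(w_k)+3\beta^2\sum_m|\nu_m-1/T| .$$
Since $\operatorname{Var}\nu_m\le1/(Tk)$, the sum has expectation at most $\sqrt{T/k}$. The upper bound follows from $6\sqrt{\pi/2}+3<11$ and $F_{\tau,S}(k)\le6\beta^2$.

**Lower bound.** Let $\mathcal I$ be the set of integers in $[2,k]$ within $2\sigma$ of $\mathbb ER_k$. For $t<k$, the event $\tau(t)\ne\tau(k)$ has probability at least $1/2$ and implies $R_k\ge2$. By Chebyshev's inequality,
$$\Pr[\tau(t)\ne\tau(k),\ R_k\in\mathcal I]\ge1/4 .$$
In particular, $\mathcal I$ is a nonempty interval. Its size satisfies $W\le4\sigma+1\le5\max\{1,\sqrt{k/T}\}$. Applying Theorem 5 to this interval gives
$$\mathbb EF_{\tau,S}(k)\ge\frac{k-1}{4k}\cdot\frac{c\beta^2}W\ge\frac c{40}\,\beta^2\min\{1,\sqrt{T/k}\}.\qquad∎$$

## Appendix E. Other architectures (Section 6)

**Proof of Corollary 8.** Start from any collection for the depth-two diagonal network. Replace the teacher by $(w^\star,-w^\star)$, and replace each input $x$ by the two inputs $\frac12\mathbf1\pm\frac14(x,-x)$. By (1), the new iterates are $(z_t,-z_t)$, and all losses are divided by $16$. All input coordinates now lie in $[1/4,3/4]$. Let $d$ denote the new dimension.

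For the ReLU network, replace each input $x$ by all its coordinatewise sign changes $\xi x$, with $\xi\in\{\pm1\}^d$, and keep the label. Consider weights of the form
$$(a,b)=(u_j,\ su_je_j)\quad\text{and}\quad(a,b)=(-v_j,\ sv_je_j),\qquad j\in[d],\ s=\pm1,$$
with $u,v>0$. The initialization has this form. The output on $\xi x$ is $\langle(u^2-v^2)/2,\,x\rangle$, so the prediction error does not depend on $\xi$.

Let $g_j$ be the mean over the task of the error times $x_j$. For the neuron $(u_j,su_je_j)$, averaging over $\xi$ gives
$$\partial_a\mathcal L=\frac{u_jg_j}{2d},\qquad\nabla_b\mathcal L=\frac{u_jg_j}{2d}\,se_j .$$
Here we used $\mathbb E[\xi_i\,\mathbb 1\{\xi_j=s\}]=0$ for $i\ne j$. For the neuron $(-v_j,sv_je_j)$, the two gradients are $v_jg_j/(2d)$ and $-v_jg_j\,se_j/(2d)$.

The form of the weights is therefore preserved, with $\dot u_j=-u_jg_j/(2d)$ and $\dot v_j=v_jg_j/(2d)$. This is the diagonal flow slowed down by a factor of four. No preactivation vanishes along it, so the loss is locally smooth and the flow is unique. ∎

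**Proof of Theorem 9.** Put $\lambda=1/(3T)$. Choose $\gamma\in(0,1/4)$ with $\psi(2\gamma)\le\beta/4$. Then choose $\varepsilon\in(0,1]$ with
$$\lambda\psi(\gamma/2)/\varepsilon-\lambda\gamma\beta\ge\sqrt{TM}.$$
Set $\delta=\varepsilon\gamma/(2N)$. Let $d$ be the least positive multiple of $3T$ such that
$$\psi(1-\delta)/d<\lambda\min\{\gamma\beta/2,\ \psi(\gamma/2)\}. \tag{10}$$
Since $\psi(1-\delta)\le\delta^{-p}$, we have $d=O(N^p)$.

Use $T$ disjoint groups of coordinates. Each group has three parts, of sizes $1$, $\lambda d$ and $\lambda d$. We describe a vector on a group by its three values. The teacher is $(0,0,\beta)$ on every group. On group $i$, task $i$ has the input $x'=(\varepsilon,1,0)$, and every other task has the input $x=(1,-\gamma,\gamma)$. These inputs vanish outside the group.

Each task thus has $T$ inputs with disjoint supports. By (1), the groups evolve separately. Within a group, a fit moves $z=(a,b,b')$ along the relevant input to the unique point of zero error. The errors on $x$ and $x'$ are
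$$E=\frac{\psi(a)}d-\lambda\gamma\big(\beta+\psi(b)-\psi(b')\big),\qquad E'=\frac{\varepsilon\psi(a)}d+\lambda\psi(b).$$
Call $(b,b')$ *good* if $|b+\gamma|\le\gamma/2$ and $|b'-\gamma|\le\gamma/2$. For good pairs, $\beta/2\le\beta+\psi(b)-\psi(b')\le\beta$. By (10), both errors are then negative at $a=1-\delta$. Both tend to $+\infty$ as $a\uparrow1$.

Group $i$ stays at zero until a task other than $i$ appears. It then moves to $a\,(1,-\gamma,\gamma)$ for some $a\in(1-\delta,1)$. We claim that after $j\le N$ runs, counting this one,
$$a\in(1-\delta,1),\qquad|b+\gamma|\le j\delta/\varepsilon,\qquad|b'-\gamma|\le j\delta/\varepsilon .$$
This holds for $j=1$. Suppose it holds for some $j<N$. Moving along either input while keeping $a\in[1-\delta,1)$ changes $b$ and $b'$ by at most $\delta/\varepsilon$. The pair stays good, since $N\delta/\varepsilon=\gamma/2$. So the error changes sign on this segment, and the next fit lands on it. This proves the claim.

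Finally, suppose $\tau(k)=i$ and $2\le R_k\le N$. The previous run used another task, so the claim applies to group $i$. The equation $E'=0$ gives $\psi(a)/d\ge\lambda\psi(\gamma/2)/\varepsilon$, and hence $E\ge\sqrt{TM}$. Every task $m\ne i$ contains this input, so $\mathcal L_m(w_k)\ge E^2/T\ge M$. ∎

## Appendix F. Information projections (Section 7)

**Proof of Theorem 10.** Let $t_0$ be a sufficiently large integer. All implied constants are independent of $t_0$. The space is the disjoint union of $\mathbb R$, a point $*$, and isolated points $\omega_j$ for integers $j>t_0$. Its reference measure is Lebesgue measure on $\mathbb R$ and counting measure elsewhere.

We construct positive integrable functions $w_t$, for $t\ge t_0$, with $w_t(*)=1$. Their increments $f_t=\ln(w_t/w_{t-1})$ will be bounded and satisfy
$$\int f_t\,w_s=0\qquad\text{for all }s,t>t_0\text{ with }s\equiv t\pmod2. \tag{11}$$

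**A traveling bump.** Put $c_t=2\ln t$, $M_t=\exp(t^{-1/2})$ and $x_t=2(c_t+\ln M_t)$. The sequence $x_t$ is increasing. On $\mathbb R$, define the continuous function
$$w_t(x)=\begin{cases}M_te^{-|x-c_t|},&x\le x_t,\\ e^{-x/2},&x\ge x_t.\end{cases}$$
For $x\ge c_t$, it is the larger of the two expressions. Hence $|f_t|=O(1/t)$ on $\mathbb R$, and $f_t=0$ on $[x_t,\infty)$.

Let $G(t,s)=\int_{\mathbb R}f_tw_s$. The mass of $w_s$ on $(-\infty,x_t]$ is $O(t^4/s^2)$. For $s\ge t$ this follows from $w_s(x)\le M_se^{x-c_s}$ on that half-line. For $s<t$ it follows because the total mass on $\mathbb R$ is $O(1)$. Thus
$$|G(t,s)|=O(t^3/s^2). \tag{12}$$
To estimate $G(t,t)$, replace $w_t$ and $w_{t-1}$ by their first expressions on all of $\mathbb R$. This changes the integral by $O(t^{-3})$, since the masses beyond $x_{t-1}$ are $O(t^{-2})$. With $\zeta=c_t-c_{t-1}=O(1/t)$, direct integration gives
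$$G(t,t)=2M_t\Big(\ln\frac{M_t}{M_{t-1}}+\zeta+e^{-\zeta}-1\Big)+O(t^{-3})\le-\tfrac12t^{-3/2}. \tag{13}$$

**The additional points.** Consider arrays $(p_{t,j})$, indexed by $t,j>t_0$ of equal parity, in the box
$$|p_{t,j}|\le t^4,\qquad p_{t,t}\ge t^{1/3}.$$
For $t\ge t_0$, define
$$\ln w_t(\omega_j)=\begin{cases}-2\ln j,&t=j,\\-2\max\{t,j\}^4,&t\equiv j,\ t\ne j,\\ \ln w_{t+1}(\omega_j)-p_{t+1,j},&t\not\equiv j.\end{cases}$$
Then $f_t(\omega_j)=p_{t,j}$ when $t\equiv j$. When $t\not\equiv j$,
$$f_t(\omega_j)=\ln w_{t+1}(\omega_j)-\ln w_{t-1}(\omega_j)-p_{t+1,j}.$$
The two logarithms are equal if $j>t+1$. Otherwise both lie in $[-2(t+1)^4,0]$. Therefore $|f_t(\omega_j)|\le3(t+1)^4\le4t^4$ for all $j$.

The definition also gives $w_s(\omega_{s+1})\le e^{-s^{1/3}}$, and $w_s(\omega_j)\le e^{-\max\{s,j\}^4}$ for $j\notin\{s,s+1\}$. So for $s\equiv t$,
$$\int f_tw_s=G(t,s)+\frac{p_{t,s}}{s^2}+B(t,s),$$
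where
$$B(t,s)=\sum_{j\ne s}f_t(\omega_j)\,w_s(\omega_j),\qquad|B(t,s)|\le8t^4e^{-s^{1/3}} .$$

Consider the map sending $(p_{t,s})$ to $\big(-s^2(G(t,s)+B(t,s))\big)$. By (12) and (13), it maps the box into itself when $t_0$ is large. It is continuous in the product topology, because each series $B(t,s)$ converges uniformly and its terms depend continuously on finitely many entries. The box is compact and convex, so the Schauder–Tychonoff theorem gives a fixed point. At that point, (11) holds.

**The projections.** Let $Z_t=\int w_t$, and let $\mu_t$ have density $w_t/Z_t$. For $i\in\{0,1\}$, define
$$\mathcal E_i=\Big\{P:\ \int f_t\,dP=0\ \text{ for all }t>t_0,\ t\equiv i\Big\}.$$
For $t>t_0$, equation (11) gives $\mu_t\in\mathcal E_{t\bmod2}$. Every $P$ in this family satisfies
$$\mathrm{KL}(P\|\mu_{t-1})=\mathrm{KL}(P\|\mu_t)+\ln(Z_{t-1}/Z_t).$$
Hence $\mu_t$ is the I-projection of $\mu_{t-1}$.

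Take $\mu=\mu_{t_0}$. The point mass at $*$ belongs to both families and has relative entropy $\ln Z_{t_0}<\infty$. Finally, $Z_t\to3$, so
$$\mu_t\big([c_t-1,\,c_t+1]\big)\to\tfrac23(1-e^{-1})>0 .$$
Since $c_t\to\infty$, no subsequence of $(\mu_t)$ is tight. Thus none converges weakly or in total variation. ∎
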